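\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\bb}{\mathrm b}

\title{\textbf{The Implicit Bias of Mini-Batch Adam:\\
Oscillation, Undecidability, and Fisher Width}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On linearly separable data, gradient descent converges in direction to the Euclidean maximum-margin classifier, and full-batch Adam maximizes the $\ell_\infty$ margin. We ask whether mini-batch Adam has a comparable limit, and with it a limiting relation between Fisher width and loss. In general it does not, even for linear logistic regression.

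For every batch size and all momentum parameters with $\beta_1^2<\beta_2$, we construct an open set of separable datasets on which, with high probability, the loss tends to zero while the direction of the iterates alternates forever between two nearly opposite points. On these datasets the ratio of Fisher width to the square root of the loss has no limit. We then show that the implicit bias is uncomputable: for rational datasets of one fixed size, determining the eventual label of one fixed test point is at least as hard as the halting problem.

In the opposite direction, per-sample Adam has a limit direction and a Fisher-width law in the high-dimensional Gaussian-teacher model, and we identify both. All results concern decaying step sizes and zero stability constant.
\end{abstract}

\section{Introduction}

\subsection{Adam Along Separable Learning Trajectories}

Let $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\le n$, be a dataset, and let $Z\in\R^{n\times d}$ have rows $z_i=y_ix_i$. A parameter $\theta$ has margins $\mu=Z\theta$. The dataset is separable if some $\theta$ makes all margins positive. With $\sigma(u)=1/(1+e^{-u})$, the logistic loss and the model Fisher matrix are
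\[
 L(\theta)=\frac1n\sum_i\log(1+e^{-\mu_i}),\qquad
 G(\theta)=\frac1n\sum_i\sigma(\mu_i)\sigma(-\mu_i)z_iz_i^\top .
\]
The Fisher width of a nonempty compact probe $T$ is $w_F(T;\theta)=w(G(\theta)^{1/2}T)$, where $w$ denotes Gaussian width.

Ky \cite{Ky} proved that $w_F(B_2^d;\theta)/\sqrt{L(\theta)}$ converges along population gradient flow in a Gaussian-teacher model. In his network experiment, Adam followed a different width--loss curve from gradient descent. This raises the question of which curve Adam selects. On a finite dataset, $L(\theta)\to0$ forces every margin to infinity, so that
\begin{equation}\label{eq:fisher}
 \frac{G(\theta)}{L(\theta)}-\sum_i\pi_iz_iz_i^\top\longrightarrow0,
 \qquad \pi_i=\frac{\sigma(-\mu_i)}{\sum_k\sigma(-\mu_k)} .
\end{equation}
The question is therefore which examples carry the loss late in training. It is the dual side of the implicit-bias problem, which asks for the limit of $\theta_t/\|\theta_t\|_2$. For mini-batch Adam this problem has remained open even for linear models.

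We fix a batch size $B\ge1$ and parameters $0\le\beta_1<\sqrt{\beta_2}<1$, which include the defaults $(0.9,0.999)$. Let $g_t$ be the gradient at $\theta_t$ of the average loss of $B$ examples drawn independently and uniformly. Adam \cite{KB} is the coordinatewise recursion
\[
 m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
 v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
 \theta_{t+1}=\theta_t-\eta_t\frac{m_t}{\sqrt{v_t}},
\]
with $m_{-1}=v_{-1}=0$ and $0/0=0$. We also fix $C_0\ge1$ and call a deterministic schedule \emph{admissible} if
\[
 0<\eta_t\le\frac{C_0}{\log(t+2)},\qquad \sum_t\eta_t=\infty .
\]
Each schedule $\eta(t+1)^{-a}$ with $0<a\le1$ is admissible for a suitable $C_0$. The usual bias-correction factors can be absorbed into $\eta_t$.

\subsection{Oscillation and Undecidability}

We show that the implicit-bias problem for this algorithm has no general solution. On an open set of separable datasets, with probability at least $1-\delta$, the loss tends to zero and yet
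\[
 \liminf_{t\to\infty}\Bigl\|\frac{\theta_t}{\|\theta_t\|_2}-v\Bigr\|_2\le\delta,
 \qquad
 \liminf_{t\to\infty}\Bigl\|\frac{\theta_t}{\|\theta_t\|_2}+v\Bigr\|_2\le\delta
\]
for a fixed unit vector $v$. All but an $O(\delta)$ fraction of Gaussian test points then change their predicted label infinitely often. One might still hope to compute the set of limit directions from the data. This also fails: no algorithm can decide on which side of a fixed hyperplane that set lies.

Both results come from one effect. A rare large gradient inflates $v_t$ and stalls its coordinate for a time proportional to the logarithm of its size. For the logistic loss, that logarithm is a difference of margins. The average speed of a coordinate therefore contains ReLU functions of the margins. By a suitable choice of features, the rescaled margin gaps $\xi$ can be made to follow
\begin{equation}\label{eq:relu}
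 \dot\xi\approx b+W(2-\xi)^+
\end{equation}
for an arbitrary vector $b$ and an arbitrary matrix $W$. In particular, $W$ need not be symmetric, and the gradient structure of the problem is lost.

\subsection{Contributions and Scope}

\begin{enumerate}
\item \textbf{Emulation of ReLU dynamics.} We compute the effect of rare examples on the averaged Adam field and realize every system \eqref{eq:relu}, with an error that is uniform over unbounded margins (Proposition~\ref{prop:emul}).

\item \textbf{Failure of directional convergence.} On an open set of datasets, neither the direction nor $w_F/\sqrt L$ converges (Theorem~\ref{thm:osc}). Hence convergence cannot be restored by excluding a null set of datasets.

\item \textbf{Undecidability.} The eventual prediction of Adam, started at zero, is an uncomputable function of the data. This holds even when the prediction settles with a positive normalized margin (Theorem~\ref{thm:undec}).

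\item \textbf{A convergent regime.} For $B=1$ and high-dimensional Gaussian-teacher data, the direction and all normalized Fisher widths converge almost surely (Theorem~\ref{thm:gauss}).
\end{enumerate}

The datasets in the negative results are constructed, and they depend on $B$, $\beta_1$, $\beta_2$, $C_0$ and $\delta$. We do not claim that natural data behave in this way. As in \cite{ZZC,BSY}, the step sizes decay and the stability constant in the denominator is zero.

\subsection{Related Work}

\paragraph{Directional convergence.}
Convergence to the Euclidean maximum-margin direction was proved for gradient descent in \cite{Soudry} and for SGD in \cite{Nacson}. Ji and Telgarsky \cite{JT} proved directional convergence of gradient flow for definable homogeneous networks. The spiralling example of Lyu and Li \cite{LL} uses a nonlinear, non-definable predictor.

\paragraph{Implicit bias of Adam.}
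Without a stability constant, full-batch Adam maximizes the $\ell_\infty$ margin \cite{ZZC}; see \cite{GV} for smooth homogeneous networks. A fixed positive constant eventually restores the Euclidean bias \cite{Wang}. Fan and Szepesv\'ari \cite{FS} study this crossover and list stochastic Adam as an open direction. The closest work is that of Baek, Song and Yun \cite{BSY}. They show that incremental per-sample Adam can leave the $\ell_\infty$ solution. For general data they describe the limit of a proxy for $\beta_2\to1$ by a fixed-point problem, assuming that the direction converges.

\paragraph{Borrowed ideas.}
Rare large gradients underlie the counterexample of Reddi, Kale and Kumar \cite{RKK}, in which Adam fails to minimize a convex objective. Our averaged field is the Adam vector field of Dereich and Jentzen \cite{DJ}, and the averaging argument follows the ODE method \cite{Benaim}. The oscillator is a threshold-linear version of the May--Leonard cycle \cite{ML}, whose time averages are known not to converge \cite{Gaun}. Simulating machines by recurrent networks, and by clocked differential equations that update registers in turn, goes back to \cite{SS,Branicky}.

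\paragraph{Position of the present work.}
In our examples the predictor is linear, the objective is convex, and Adam does minimize it. What fails is the selection of a classifier. To our knowledge, neither non-convergence in direction nor undecidability was previously known in this setting.

\section{Averaged Dynamics and Rare Examples}\label{sec:avg}

\subsection{The Averaged Field}

Let $\nu_t\in\mathbb N^n$ count the occurrences of each example in batch $t$. We call $q=\sigma(-\mu)$ the vector of \emph{weights}. We write $Z^j$ for column $j$ of $Z$ and $\odot$ for the entrywise product. For a sequence $h=(h_l)_{l\ge0}$, set
\[
 \|h\|_\beta^2=(1-\beta_2)\sum_l\beta_2^lh_l^2,\qquad
 \Phi(h)=\frac{(1-\beta_1)\sum_l\beta_1^lh_l}{\|h\|_\beta}.
\]
Then $\theta_{t+1,j}=\theta_{t,j}+\eta_t\Phi(h)$, where the \emph{history} $h$ of column $j$ is given by $h_l=\langle\nu_{t-l},q(\theta_{t-l})\odot Z^j\rangle$ for $l\le t$ and $h_l=0$ otherwise. Since $\beta_1^2<\beta_2$, the numerator of $\Phi$ is a linear functional of finite norm $A$ with respect to $\|\cdot\|_\beta$. Hence
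\begin{equation}\label{eq:phi}
 |\Phi(h)|\le A,\qquad
 |\Phi(h)-\Phi(h')|\le2A\min\Bigl\{1,\frac{\|h-h'\|_\beta}{\|h\|_\beta}\Bigr\}.
\end{equation}
For $w,\mu\in\R^n$, define
\[
 \psi(w)=\E\,\Phi\bigl((\langle\nu_l,w\rangle)_{l\ge0}\bigr),\qquad
 U_j(\mu)=\psi\bigl(\sigma(-\mu)\odot Z^j\bigr),\qquad
 F(\mu)=ZU(\mu).
\]
Thus $U$ is the averaged velocity of the parameter and $F$ is that of the margins.

\begin{lemma}[Basic properties]\label{lem:psi}
The function $\psi$ is odd and invariant under permutations and positive scalings. Moreover:
\begin{enumerate}[label=(\roman*),nosep]
\item $\psi(w')-\psi(w)\to0$ as $\|w'-w\|_\infty/\|w\|_\infty\to0$, uniformly in $w\ne0$;
\item $\kappa:=\min\{\psi(w):w\ge0,\ w\ne0\}>0$;
\item $\psi(ae_1-be_2)>0$ whenever $a>b>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetries are immediate. For $w\ne0$ the sequence $(\langle\nu_l,w\rangle)_l$ is almost surely nonzero. By \eqref{eq:phi} and dominated convergence, $\psi$ is continuous away from zero. It is positive on nonzero nonnegative vectors, so compactness of the sphere gives (i) and (ii).

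For (iii), write
\[
 h_l=\tfrac{a-b}2(\nu_{l,1}+\nu_{l,2})+\tfrac{a+b}2(\nu_{l,1}-\nu_{l,2}).
\]
The first term is nonnegative, and conditionally on it the second is symmetric. Given the other batches, $h_l/\|h\|_\beta$ is almost surely an odd, strictly increasing function of $h_l$. Its expectation is therefore positive. Summing over $l$ proves the claim.
\end{proof}

An \emph{$\varepsilon$-solution} for $Z$ is a continuous piecewise linear path $\vartheta$ such that $\|\dot\vartheta\|_\infty\le A$ and $\|\dot\vartheta-U(Z\vartheta)\|_\infty\le\varepsilon$ almost everywhere.

\begin{proposition}[Averaging for all time]\label{prop:avg}
Given $n,d,\varepsilon,\delta$, there is $\lambda_0>0$ with the following property. Suppose that $\max_i\|z_i\|_1\le M$ and $0<\lambda\le\lambda_0/M$. Run Adam on $\lambda Z$ with an admissible schedule from any $\theta_0$, and put $s_t=\lambda\sum_{u<t}\eta_u$. With probability at least $1-\delta$, there is an $\varepsilon$-solution for $Z$ on $[0,\infty)$ with $\vartheta(0)=\lambda\theta_0$ and
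\begin{equation}\label{eq:track}
 \|\vartheta(s_t)-\lambda\theta_t\|_\infty\le\varepsilon/M\qquad\text{for all }t .
\end{equation}
If instead $\lambda=1$ and $\eta_t\log t\to0$, then almost surely there is an $\varepsilon$-solution on some half-line that satisfies \eqref{eq:track} for all large $t$.
\end{proposition}

The proof is in Appendix~\ref{app:avg}.

\subsection{Stalling by Rare Examples}

Put $c_B=2B/\log(1/\beta_2)$ and $\log^+=\max\{\log,0\}$.

\begin{lemma}[Logarithmic slowdown]\label{lem:stall}
Suppose that all but $k$ entries of $w\in\R^n$ equal $1$, and that $\|w\|_\infty\le e^{\sqrt n}$. Then
\[
 \psi(w)=1-\frac{c_B}n\sum_i\log^+|w_i|+O(1/n),
\]
where the implied constant depends only on $k,B,\beta_1,\beta_2$.
\end{lemma}

\begin{proof}
Call the $k$ remaining examples exceptional, and let $h_l=\langle\nu_l,w\rangle/B$. Take $\ell=\lceil C\sqrt n\rceil$ with $C$ large. Replacing $h_l$ by $1$ for all $l\ge\ell$ changes $h$ by at most $2e^{\sqrt n}\beta_2^{\ell/2}\le1/n$ in norm.

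The first $\ell$ batches contain two or more exceptional draws with probability $O(\ell^2/n^2)=O(1/n)$. Otherwise the modified sequence has norm at least $\sqrt{\beta_2}$, so the modification changes $\Phi$ by $O(1/n)$. If there is no exceptional draw, the modified sequence has $\Phi=1$. The event that the only exceptional draw is example $i$ in batch $l$ has probability $(B/n)(1+O(\ell/n))$. On that event $\Phi$ equals
\[
 \Phi_l(\omega)=\frac{1+(1-\beta_1)\beta_1^l(\omega-1)}
 {\sqrt{1+(1-\beta_2)\beta_2^l(\omega^2-1)}},
 \qquad \omega=\omega_i=\frac{B-1+w_i}B .
\]
Consequently,
\[
 \psi(w)=1-\frac Bn\sum_{i\text{ exceptional}}\ \sum_{l<\ell}\bigl(1-\Phi_l(\omega_i)\bigr)+O(1/n).
\]

Let $l_*=2\log^+|\omega|/\log(1/\beta_2)$, so that $l_*\le\ell$. For $l\ge l_*$, the inequality $\beta_1<\sqrt{\beta_2}$ gives $|1-\Phi_l|=O(\beta_2^{(l-l_*)/2})$. For $l<l_*$, the denominator is at least $\sqrt{1-\beta_2}\,\beta_2^{l/2}|\omega|$, and so
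\[
 |\Phi_l|=O\bigl(\beta_2^{(l_*-l)/2}+(\beta_1/\sqrt{\beta_2})^l\bigr).
\]
Both bounds have sum $O(1)$. The inner sum above is therefore $l_*+O(1)$. Finally, $\log^+|\omega_i|=\log^+|w_i|+O(1)$.
\end{proof}

\subsection{Emulation of ReLU Dynamics}

\begin{proposition}[Emulation]\label{prop:emul}
Let $W\in\R^{k\times k}$, $b\in\R^k$, $\varepsilon>0$ and an integer $m\ge0$ be given. There are positive integers $n,R$ and a rational dataset with $k$ \emph{rare} rows, $m$ zero rows and $n-k-m$ identical \emph{common} rows, with the following properties. One column is positive on all rare and common rows. Suppose that the common entries of $\mu\in\R^n$ have one value $\mu_*$, and that
\begin{equation}\label{eq:domain}
 \mu_*\ge-1,\qquad \mu_i\ge\mu_*-1\quad\text{for every rare }i .
\end{equation}
Put $\xi_i=(\mu_i-\mu_*)/R$ and $a_i=(2-\xi_i)^+$. Then
\begin{equation}\label{eq:emul}
 F_*(\mu)\ge1,\qquad
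 \Bigl|\frac{F_i(\mu)-F_*(\mu)}R-b_i-(Wa)_i\Bigr|\le\varepsilon
 \quad\text{for every rare }i.
\end{equation}
\end{proposition}

\begin{proof}
Set $\alpha_{ij}=W_{ii}-W_{ij}$ for $1\le j\le k$, and $\alpha_{i0}=W_{ii}-\sum_{j\ge1}\alpha_{ij}$. Thus $\alpha_{ii}=0$. Since $0\le a_i\le3$, we may perturb $W$ slightly and assume that every other $\alpha_{ij}$ is nonzero.

Let $n$ be large and $R=\lfloor n^{1/4}\rfloor$. Fix an integer $D>1+\max_i|W_{ii}|/c_B$. The dataset has $k+2$ columns:
\[
\begin{array}{c|cc}
 &\text{column }j,\ 0\le j\le k&\text{column }k+1\\ \hline
 \text{common row}&ne^{-2R}&Dn\\
 \text{rare row }i&-n\alpha_{ij}/c_B&Dn+nW_{ii}/c_B+Rb_i
\end{array}
\]
On \eqref{eq:domain} we have $\log(q_i/q_*)=-R\xi_i+O(1)$. Divide $q\odot Z^j$ by its common entry and apply Lemma~\ref{lem:stall}. With $a_0=0$ and $\bar a=\sum_ia_i$, this gives
\[
 U_j=1-\frac{c_BR}n(\bar a-a_j)+O(1/n)\quad(j\le k),\qquad U_{k+1}=1+O(1/n).
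\]
Hence $F_*=Dn+O(1)$. Since $\sum_j\alpha_{ij}=W_{ii}$, the terms of order $n$ cancel in $F_i-F_*$, and
\[
 F_i-F_*=Rb_i+R\sum_{j=0}^k\alpha_{ij}(\bar a-a_j)+O(1)=R\bigl(b_i+(Wa)_i\bigr)+O(1).
\]
The implied constants do not depend on $n$ or $\mu$, so \eqref{eq:emul} holds for large $n$. The computation is unchanged if the rare entries are rounded to integers and $ne^{-2R}$ is replaced by a rational within a factor two.
\end{proof}

\section{Persistent Oscillation on an Open Set}\label{sec:osc}

\subsection{A Clock with Growing Phases}

We emulate three variables that suppress one another cyclically. A fourth variable $\xi_\bb$ breaks the symmetry at the start. With $a_i=(2-\xi_i)^+$, and numerical indices of $\xi$ and $a$ read modulo $3$, the system is
\begin{equation}\label{eq:clock}
 \dot\xi_i=-1+a_i+Ka_{i+1}+P a_\bb\mathbf 1_{\{i=2\}}\quad(i=1,2,3),\qquad \dot\xi_\bb=1 .
\end{equation}

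\begin{lemma}[Robust clock]\label{lem:clock}
Fix $K\ge10$, and let $P$ be large and $\varepsilon$ small. Suppose that a Lipschitz path satisfies each equation of \eqref{eq:clock} with error at most $\varepsilon$ on $[s_0,\infty)$, where $0\le s_0\le\varepsilon$ and $\|\xi(s_0)\|_\infty\le\varepsilon$. Then
\begin{equation}\label{eq:start}
 \xi_2(s)-\xi_2(s_0)\ge P(s-s_0)/10,\qquad |\dot\xi_1|,|\dot\xi_3|\le4K\qquad\text{on }[s_0,3].
\end{equation}
There are times $3=\tau_1<\tau_2<\cdots$ such that $\Delta_r=\tau_{r+1}-\tau_r$ satisfies $\Delta_1=(2+o(1))P$ and $\Delta_{r+1}=(K-1+o(1))\Delta_r$. On the \emph{$r$th phase} $[\tau_r,\tau_{r+1}]$,
\begin{equation}\label{eq:shape}
 \xi_r=o(\Delta_r),\quad
 \xi_{r+1}=\tau_{r+1}-s+o(\Delta_r),\quad
 \xi_{r+2}=(K-1)(s-\tau_r)+o(\Delta_r).
\end{equation}
On its \emph{regular part} $[\tau_r,\tau_{r+1}-3]$,
\begin{equation}\label{eq:regular}
 |\xi_r-1|\le0.1,\quad \xi_{r+1},\xi_{r+2}\ge2,\quad
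 |\dot\xi_r|\le0.2,\quad\dot\xi_{r+1}\le-0.8,\quad\dot\xi_{r+2}\ge7 .
\end{equation}
Here $o(\cdot)$ refers to $P\to\infty$ and $\varepsilon\to0$, uniformly in $r$ and $s$.
\end{lemma}

\begin{proof}
The equations give
\begin{equation}\label{eq:floor}
 \dot\xi_i\ge0.4\quad\text{whenever }\xi_i\le1/2 .
\end{equation}
Hence $a_i\le3$ throughout, and apart from the term $Pa_\bb$ all speeds are at most $4K$.

We have $a_\bb=(2-s)^++O(\varepsilon)$ on $[s_0,3]$ and $a_\bb=0$ afterwards. Thus $\dot\xi_2\ge P-2$ until time $1/2$, and $\dot\xi_2\ge-2$ always. This gives \eqref{eq:start} and $\int_{s_0}^3a_2=O(1/P)$. Integration also gives $\xi_2(3)=(2+o(1))P$. It follows that $\xi_1=1-e^{-s}+o(1)$ and $\dot\xi_3\ge7$ on $[s_0,3]$. Therefore the following holds for $r=1$:
\begin{equation}\label{eq:ind}
 |\xi_r(\tau_r)-1|\le0.1,\qquad \xi_{r+1}(\tau_r)\ge P,\qquad 2\le\xi_{r+2}(\tau_r)\le13K .
\end{equation}

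Assume \eqref{eq:ind}, and let $\tau'$ be the first later time at which $\xi_{r+1}=2$. Until then $a_{r+1}=0$, so $\dot\xi_r=1-\xi_r$ up to an error $\varepsilon$. Hence
\[
 |a_r-1|=|\xi_r-1|\le\min\{0.1,\ e^{-(s-\tau_r)}+\varepsilon\}.
\]
Consequently $\dot\xi_{r+2}\ge7$, $a_{r+2}=0$ and $|\dot\xi_{r+1}+1|\le\varepsilon$. Integration gives
\[
 \tau'-\tau_r=(1+o(1))\xi_{r+1}(\tau_r),\qquad
 \xi_{r+2}(s)=(K-1+O(K\varepsilon))(s-\tau_r)+O(K).
\]

Set $\tau_{r+1}=\tau'+3$. On $[\tau',\tau_{r+1}]$ each variable changes by at most $12K$. Thus $a_{r+2}$ remains zero and $\xi_{r+1}=1+e^{-(s-\tau')}+O(\varepsilon)$. For $s\ge\tau'+1$ we have $a_{r+1}\ge0.6$, and hence $\dot\xi_r\ge4$. Since $\xi_r\ge1/2$ by \eqref{eq:floor}, we obtain $2\le\xi_r(\tau_{r+1})\le13K$. This proves \eqref{eq:shape}, \eqref{eq:regular}, and \eqref{eq:ind} for $r+1$. The recursion for $\Delta_r$ follows from $\xi_{r+2}(\tau_{r+1})=(K-1+o(1))\Delta_r$.
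\end{proof}

\subsection{Oscillation of the Direction and the Fisher Width}

\begin{theorem}[No limiting direction or Fisher-width constant]\label{thm:osc}
For every $\delta\in(0,1)$ there are $n,d$, a unit vector $v\in\R^d$, and a nonempty open set $\mathcal Z\subset\R^{n\times d}$ of separable datasets with the following property. For every dataset in $\mathcal Z$, every admissible schedule and every $\theta_0$ with $\|\theta_0\|_\infty\le C_0$, with probability at least $1-\delta$ we have $L(\theta_t)\to0$,
\[
 \liminf_{t\to\infty}\Bigl\|\frac{\theta_t}{\|\theta_t\|_2}\pm v\Bigr\|_2\le\delta\qquad\text{for both signs},
\]
and
\[
 0<\liminf_{t\to\infty}\frac{w_F(B_2^d;\theta_t)}{\sqrt{L(\theta_t)}}
 \le\delta\,\limsup_{t\to\infty}\frac{w_F(B_2^d;\theta_t)}{\sqrt{L(\theta_t)}}<\infty .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the dataset.}
Take $K$ large in terms of $\delta$. Choose $P$ and $\varepsilon$ so that Lemma~\ref{lem:clock} holds with $\Delta_{r+1}\ge(K-2)\Delta_r$. Apply Proposition~\ref{prop:emul} to \eqref{eq:clock}, with $m=0$ and tolerance $\varepsilon/4$. Append the following columns:
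\begin{enumerate}[label=(\alph*),nosep]
\item $\zeta(e_p-e_{p'})$ for each pair $p<p'$ of common rows;
\item $\zeta(e_1-e_2-e_3)$, supported on the rare rows $1,2,3$;
\item $\zeta e_1$.
\end{enumerate}
Since $|\psi|\le A$, we can fix $\zeta>0$ so that these columns contribute at most $\varepsilon/16$ to each entry of $F$.

Replacing a column $Z^j$ by $D$ copies of $Z^j/D$ leaves $F$ unchanged. Split column (b) in this way into $D_2$ copies, leave (c) intact, and split every other column into $D_1$ copies. The integers $D_2\gg D_1\gg1$ are specified in Steps 3 and 4 in terms of quantities already fixed. Call the result $Z$. It has a positive column, so all nearby datasets are separable.

\emph{Step 2: stability under perturbation.}
Let $\mu_*$ now be the margin of the first common row. Define the \emph{spread} as the largest difference between two common margins. Let $\Omega$ be the set of $\mu$ that satisfy \eqref{eq:domain} and have spread at most $\rho$. By Lemma~\ref{lem:psi}(i), for small $\rho\in(0,1)$ we have $F_*\ge3/4$ on $\Omega$, and the second inequality of \eqref{eq:emul} holds there with error $\varepsilon/2$.

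Suppose that the spread lies in $[\rho/2,\rho]$, and let $p$ and $p'$ be common rows of smallest and largest margin. Only the columns (a) distinguish between common rows. By Lemma~\ref{lem:psi}(iii) and compactness,
\[
 F_p-F_{p'}\ge2\zeta\,\psi(q_pe_p-q_{p'}e_{p'})\ge c_\rho>0 .
\]

On $\Omega$, the vector $q/q_*$ is bounded and its common entries are bounded away from zero. Every column other than (b) and (c) has a nonzero common entry. Its contribution to $F$ is therefore continuous in the data, uniformly on $\Omega$. The contribution of (b) and (c) to any row is at most $A$ times the sum of the absolute values of their entries in that row. Hence every $Z'$ near $Z$ satisfies the three estimates above with constants $1/2$, $3\varepsilon/4$ and $c_\rho/2$.

Apply Proposition~\ref{prop:avg} with a small tolerance and a small $\lambda$, and let $\mathcal Z$ consist of the datasets $\lambda Z'$. With probability at least $1-\delta$, we obtain a margin path $Z'\vartheta$ that starts as close to zero as we wish. While it lies in $\Omega$, we have $\dot\mu_*\ge1/4$, the system \eqref{eq:clock} holds with error $\varepsilon$, and the spread decreases whenever it exceeds $\rho/2$. Together with \eqref{eq:floor}, these facts prevent the path from reaching the boundary of $\Omega$. Thus Lemma~\ref{lem:clock} applies. All margins tend to infinity, and so $L(\theta_t)\to0$.

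\emph{Step 3: the Fisher width.}
Jensen's inequality, applied to the expectation and to the eigenvalues respectively, gives
\[
 \sqrt{\operatorname{Tr}G}\ \ge\ w_F(B_2^d)\ \ge\ \sqrt{2/\pi}\,\sqrt{\operatorname{Tr}G}.
\]
By \eqref{eq:fisher}, it suffices to study $Q=\sum_i\pi_i\|z'_i\|_2^2$. This quantity is bounded above and away from zero.

At the midpoints of the phases $r\equiv1\pmod3$, we have $\xi_1\le2$. Hence $\pi_1\ge c(n,R)>0$ and $Q\ge c(n,R)\zeta^2/2$. At the midpoints of the phases $r\equiv2\pmod 3$, we have $\xi_1\to\infty$. Hence $\pi_1\to0$ and $\liminf Q\le\max_{i\ne1}\|z_i'\|_2^2$. Every row other than the first has squared norm $O(1/D_1)$ in $Z$. The required ratio follows once $D_1$ is large and $Z'$ is close to $Z$. By \eqref{eq:track}, passing from the path to the iterates changes each $\pi_i$ by a bounded factor.

\emph{Step 4: the direction.}
Let $\kappa_1=\psi(e_1)>0$. On the regular part of phase $r$, no weight exceeds $e^{2R+1}q_r$. By \eqref{eq:regular}, the ratios $q_{r+1}/q_r$ and $q_{r+2}/q_r$ are as small as we like outside two end intervals of bounded length. Take $Z'$ close enough to $Z$ and the averaging tolerance small enough. Outside those intervals, each coordinate of type (b) then has velocity within $\kappa_1/K$ of $\kappa_1$ if $r\equiv1\pmod3$, and of $-\kappa_1$ otherwise.

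The exceptional intervals before $\tau_{r+1}$ have total length $O(r)$, and $\tau_r\le3+\tau_{r+1}/(K-2)$. For large $r$, each of these coordinates therefore equals
\[
 \pm\kappa_1\tau_{r+1}\bigl(1+O(1/K)\bigr)
\]
at time $\tau_{r+1}$, with an absolute implied constant. The other coordinates are at most $A\tau_{r+1}+1$ in absolute value, and their number does not depend on $D_2$. For large $K$ and $D_2$, the direction is thus within $\delta/2$ of $\pm v$, where $v$ is the normalized indicator of the columns (b). Both signs occur infinitely often, and \eqref{eq:track} transfers the conclusion to the iterates.
\end{proof}

\section{Undecidability of the Implicit Bias}\label{sec:undec}

\begin{theorem}[Uncomputable eventual predictions]\label{thm:undec}
Let $E$ be a recursively enumerable set of positive integers, and let $\delta\in(0,1/2)$. There are $n,d$, a test point $x\in\mathbb Q^d$, a constant $c>0$, and a computable sequence of separable datasets $Z_N\in\mathbb Q^{n\times d}$ with the following property. Run Adam on $Z_N$ from $\theta_0=0$ with any admissible schedule. With probability at least $1-\delta$, we have $L(\theta_t)\to0$ and
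\[
 \liminf_{t\to\infty}\frac{\langle x,\theta_t\rangle}{\|\theta_t\|_2}\ge c\quad\text{if }N\in E,
 \qquad
 \limsup_{t\to\infty}\frac{\langle x,\theta_t\rangle}{\|\theta_t\|_2}\le-c\quad\text{if }N\notin E .
\]
\end{theorem}

Taking $E$ to be the halting set shows that no algorithm determines the eventual label of $x$ from the data. The proof uses the clock to update three banks of registers in turn.

\subsection{A Counter Machine in Three Layers}

There is a counter machine which, started with $N$ in its first counter and zero in the others, halts exactly when $N\in E$ \cite{Minsky}. It has finitely many counters and states, including distinct start and halt states. In a non-halting state $l$, it tests whether counter $j(l)$ is zero. Depending on the result, it changes state and adds $-1$, $0$ or $1$ to each counter, never making one negative.

We use real \emph{registers} in three banks, indexed modulo $3$. Each register $V$ of bank $i$ has a linear form $f_V$ in the registers of bank $i-1$, and is to be overwritten by $f_V^+$. The one exception is an input register $I$ in bank $2$, whose form is given later.

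\begin{itemize}
\item \emph{Bank 3} contains a unit $u$, a register $p_l$ for each state, and a register $c_j$ for each counter. Each form copies the register of the same name in bank $2$. In addition, $I$ is added to $c_1$, and $I/N$ is added to $u$ and $p_{\rm start}$. We write $H$ for $p_{\rm halt}$ in this bank.

\item \emph{Bank 1} contains copies of $u$ and the $c_j$, and a register $H'$ with form $10^4H-u$. For each non-halting $l$, it has four registers whose pairwise differences compute
\[
 X_l=[3p_l-u],\qquad Y_l=[3p_l-3c_{j(l)}-u],\qquad\text{where }[a]=a^+-(a-u)^+ .
\]
We call $Y_l$ and $X_l-Y_l$ the \emph{flags} of the zero and nonzero transitions out of $l$.

\item \emph{Bank 2} contains $I$, $u$, the $p_l$ and the $c_j$. The form of $u$ is $2u$. The form of $p_l$ is twice the sum of the flags of transitions into $l$, plus $H'$ if $l$ is the halt state. The form of $c_j$ is $2c_j$ plus twice the sum of all flags, each multiplied by its increment of counter $j$.
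\end{itemize}

Let the machine be in state $l_0$ with counter values $n_j$. Suppose that $u>0$ and
\begin{equation}\label{eq:code}
 |p_l-u\mathbf 1_{\{l=l_0\}}|\le u/6\quad(l\text{ non-halting}),\qquad |c_j-n_ju|\le u/6 .
\end{equation}
Then the flag of the transition taken by the machine is exactly $u$, and all other flags are exactly zero. If $l_0$ is the halt state, all flags vanish. The number of registers does not depend on $N$, and all coefficients are bounded uniformly in $N$.

\subsection{The Dataset and Its Gates}

Take $K=10$, and fix $P$ large and $\varepsilon$ small, so that the $o(1)$ terms of Lemma~\ref{lem:clock} are negligible in the numerical comparisons below. Apply Proposition~\ref{prop:emul} to \eqref{eq:clock} with tolerance $\varepsilon/2$ and four zero rows per register. This fixes $n$ and $\kappa$. Call the resulting columns the \emph{clock columns}.

Add a coordinate $\theta_\lift$, and two coordinates for each register, with
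\[
 V=\theta_{V,1}-\theta_{V,2}.
\]
The common and rare rows vanish in the new columns. The quantities $\mu_*$, $\xi_i$ and $S=\xi_1+\xi_2+\xi_3$ are rational linear forms in $\theta$. We give the input register the form
\[
 f_I=\iota(S-30\xi_\bb).
\]

For a register $V$ in bank $i$, we replace its four zero rows by one \emph{guard} and three \emph{writers}. A row is determined by its margin as a linear form in $\theta$. These four margins are $\mu_*+\Lambda(\Gamma'\theta_\lift+\text{level})$, with the levels
\[
\begin{array}{ll}
 \text{guard:}&-3\Gamma\xi_{i+1}+\theta_{V,1}+\theta_{V,2},\\
 \text{first writer:}&\Gamma(2S-3\xi_i)+V-2f_V,\\
 \text{second writer:}&\Gamma(2S-3\xi_i)+V,\\
 \text{third writer:}&\Gamma(2S-3\xi_i)-V .
\end{array}
\]
The only other rows with nonzero entries in the columns of $V$ are first writers of bank $i+1$. We call these the \emph{readers} of $V$.

We choose rational constants, independent of $N$, in the following order: $\iota>0$ small, $\Gamma$ large, $\Gamma'$ large, an averaging tolerance $\varepsilon'\le\kappa/4$ small, a constant $\lambda_1>0$ small, and $\Lambda_0$ large. Set
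\[
 \Lambda=\Lambda_0N^4,\qquad \varrho=\Lambda^{-1/2},\qquad \lambda=\lambda_1/\Lambda .
\]
Let $Z_N$ be $\lambda$ times the dataset just described. It is computable from $N$. Before scaling, the rows have $\ell_1$ norm $O(\Lambda)$. Proposition~\ref{prop:avg} therefore gives, with probability at least $1-\delta/2$, an $\varepsilon'$-solution $\vartheta$ within $O(1/\Lambda)$ of $\lambda\theta_t$. We evaluate all linear forms along $\vartheta$. Implied constants below do not depend on $N$, $\Lambda_0$ or time.

\paragraph{The clock is undisturbed.}
All levels are $O(s)$, whereas $\vartheta_\lift(s)\ge\kappa s/2$ by Lemma~\ref{lem:psi}(ii). For large $\Gamma'$, every new margin is thus at least $\mu_*+\Lambda s$. For $s\ge\varrho$, and while \eqref{eq:domain} holds, the new entries of $q\odot Z^j$ in a clock column are $O(\Lambda e^{-\sqrt\Lambda})$ times the common entry. By Lemma~\ref{lem:psi}(i), the system \eqref{eq:clock} holds with error $\varepsilon$, and $\dot\mu_*\ge1/2$.

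At time $\varrho$, both $\mu_*$ and $\xi$ are $O(\varrho)$. By \eqref{eq:floor}, the path never leaves \eqref{eq:domain}, so Lemma~\ref{lem:clock} applies with $s_0=\varrho$. All margins tend to infinity. In particular, $Z_N$ is separable and $L(\theta_t)\to0$.

\paragraph{The gate signals.}
Define
\[
 \gamma_i=3\xi_i-3\xi_{i+1}-2S=\xi_i-5\xi_{i+1}-2\xi_{i+2}.
\]
Consider times $s\ge C_1\varrho$, where $C_1\ge3$ is a large constant. By \eqref{eq:start}, \eqref{eq:shape} and \eqref{eq:floor}, we have $\xi_i\ge0$ and $S\ge s/2$. Moreover:
\begin{enumerate}[label=(G\arabic*),nosep]
\item At most one index satisfies $\gamma_i\ge-S/4$, because this inequality forces $\xi_i\ge7S/12$.
\item $\gamma_2\ge S/4$ on $[C_1\varrho,3]$, by \eqref{eq:start}.
\item In phase $r$ we have $\gamma_r\le-S/4$ throughout, $\gamma_{r+1}\ge S/4$ on $[\tau_r,\tau_r+\Delta_r/100]$, and $\gamma_{r+2}\ge S/4$ on $[\tau_{r+1}-3,\tau_{r+1}]$. This follows from \eqref{eq:shape}.
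\item On the regular part of phase $r$, we have $\dot\gamma_{r+1}\le-1$ and $\dot\gamma_{r+2}\ge1$, by \eqref{eq:regular}.
\end{enumerate}

For $V$ in bank $i$, let $D_V$ be the level of its guard minus the lowest level of its writers. The function $D_V-\Gamma\gamma_i$ vanishes at $s=0$ and has a Lipschitz constant independent of $\Gamma$. Hence, for large $\Gamma$,
\begin{equation}\label{eq:gate}
 \gamma_i\ge S/4\ \Longrightarrow\ D_V\ge s,\qquad
 \gamma_i\le-S/4\ \Longrightarrow\ D_V\le-s,
\end{equation}
and $D_V$ inherits the derivative bounds (G4). Every reader lies above the guard by $2\Gamma S-O(s)\ge s$.

We say that $V$ is \emph{open} when $D_V\ge\varrho$, and \emph{held} when $D_V\le-2\varrho\log(2+s)$. Since $s\ge2\varrho\log(2+s)$ for $s\ge3\varrho$, the two cases of \eqref{eq:gate} imply that $V$ is open and held, respectively.

\subsection{Holding and Writing}

The guard has the same entry in both columns of $V$. While it dominates, the two coordinates receive almost identical updates, including their noise.

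\begin{lemma}[Holding]\label{lem:hold}
Outside a further event of probability at most $\delta/2$, every register changes by $O(\varrho)$ over every interval on which it is held.
\end{lemma}

The proof is in Appendix~\ref{app:hold}. We work on the event where both this lemma and the averaging statement hold. Put $\tau_0=0$. The \emph{$r$th write} concerns bank $r+1$ and takes place during $[\tau_{r-1},\tau_{r+1}]$. Before its first write, every register is $O(\varrho)$.

\begin{lemma}[Writing]\label{lem:write}
Let $V$ be in bank $r+1$, excluding the case $V=I$, $r=1$. Put $V_{\rm old}=V(\tau_{r-1})$ and $V_{\rm tar}=f_V(\tau_r)^+$. Up to errors $O(r\varrho)$, the following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
\item On $[\tau_{r-1},\tau_{r+1}]$, the register stays between $V_{\rm old}$ and $V_{\rm tar}$.
\item By time $\tau_{r+1}$, it has moved toward $V_{\rm tar}$ by at least $\min\{|V_{\rm tar}-V_{\rm old}|,\ \kappa\Delta_r/200\}$.
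\item It is constant on $[\tau_{r+1},\tau_{r+2}]$.
\end{enumerate}
In the excluded case, (iii) holds and $I(\tau_2)\in[c_0\iota,c_0^{-1}\iota]$, with $c_0>0$ independent of $\iota$. All later targets of $I$ are zero.
\end{lemma}

\begin{proof}
By (G1)--(G4) and \eqref{eq:gate}, the times in $[\tau_{r-1},\tau_{r+2}]$ at which $V$ is open form an interval $J$ with
\[
 [\tau_r,\tau_r+\Delta_r/100]\subset J\subset[\tau_{r-1},\tau_{r+1}].
\]
Outside $J$, the register is held except on two adjacent intervals of length $O(r\varrho)$. Indeed, $|\dot D_V|\ge1$ at the two crossings, and $\log(2+\tau_{r+1})=O(r)$. For $r=1$, the first of these intervals is $[0,C_1\varrho]$. Since speeds are bounded, Lemma~\ref{lem:hold} shows that $V$ changes by $O(r\varrho)$ on either side of $J$.

On $J$, the guard and the readers lie at least $\varrho$ above the lowest writer. The lower of the first two writer levels, minus the third, equals $2(V-f_V^+)$. Suppose that $V\ge f_V^++\varrho$. Then in the two columns of $V$, all other entries of $q\odot Z^j$ are $O(e^{-\sqrt\Lambda})$ times that of the third writer. This writer has entries $(-\Lambda,\Lambda)$, so Lemma~\ref{lem:psi} gives $\dot V\le-\kappa/2$. If $V\le f_V^+-\varrho$, the first two writers dominate in the same way. Both have entries $(\Lambda,-\Lambda)$, so $\dot V\ge\kappa/2$.

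Throughout $J$ we have $\gamma_{r+1}>-S/4$, so bank $r$ is held by (G1). For $V\ne I$, it follows that $f_V^+=V_{\rm tar}+O(\varrho)$ on $J$. This proves (i)--(iii).

For $s\ge\tau_2$, equation \eqref{eq:shape} gives $S\le10s<30\xi_\bb$. Thus $f_I^+=0$ in all writes of $I$ after the first, and the same argument applies to them.

For the first write, choose $\iota$ so that $|\dot f_I|\le\kappa/4$. Then $I=f_I^++O(\varrho)$ throughout $J$. The right endpoint of $J$ lies in phase $1$ and satisfies $\gamma_2>-S/4$, which implies $\xi_3<5S/24$. Since $\xi_\bb=\xi_3/9+o(\Delta_1)$ there, we obtain $\iota S/4\le f_I\le\iota S$. In phase $1$, the value of $S$ lies between two positive constants.
\end{proof}

\subsection{Simulation and Readout}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $I_0=I(\tau_2)$. Use a superscript $(k)$ for the contents of bank $3$ after write $3k+2$. Let $l_k$ and $n_j^{(k)}\le N+k$ be the state and counters of the machine after $k$ steps, frozen once it halts. We claim that
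\begin{equation}\label{eq:sim}
\begin{gathered}
 u^{(k)}=2^k\bigl(I_0/N+O(\varrho)\bigr),\qquad
 c_j^{(k)}=n_j^{(k)}u^{(k)}+O(2^kN\varrho),\\
 p_l^{(k)}=u^{(k)}\mathbf 1_{\{l=l_k\}}+O((k+1)\varrho).
\end{gathered}
\end{equation}
For $l={\rm halt}$, the last estimate is claimed only up to the step at which the machine halts.

Since $N^2\varrho=\Lambda_0^{-1/2}$ is small, \eqref{eq:sim} implies \eqref{eq:code}. Before halting, it also implies that the target of $H'$ is zero. We set aside the three halting registers after halting; no other register reads them. All remaining old values and targets in cycle $k$ are at most a constant times $\iota(k+1)2^k$, with the constant independent of $\iota$. Since $\Delta_r\ge8^{r-1}\Delta_1$, a small choice of $\iota$ makes them less than $\kappa\Delta_r/400$. By Lemma~\ref{lem:write}, these writes reach their targets up to $O((k+1)\varrho)$.

For $k=0$, the claim follows from the first two writes. In later cycles $I$ has been reset, and the flag targets are exact. Hence the estimate for $p_l$ is restored in each cycle, and $u^{(k+1)}=2u^{(k)}+O((k+1)\varrho)$. Taking positive parts cannot increase the distance to a nonnegative number. The errors $E_k=\max_j|c_j^{(k)}-n_j^{(k)}u^{(k)}|$ therefore satisfy
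\[
 E_0=O(N\varrho),\qquad E_{k+1}\le2E_k+O\bigl((N+k+1)(k+1)\varrho\bigr).
\]
Dividing both recursions by $2^{k+1}$ and summing closes the induction.

If $N\notin E$, then \eqref{eq:sim} and Lemma~\ref{lem:write}(i) give $H(s)=O(\log s)$ for large $s$.

Suppose that $N\in E$. At the halting step, $H^{(k)}\ge u^{(k)}/2$. All targets are nonnegative, so Lemma~\ref{lem:write} shows inductively that every write produces a value of at least $\min\{V_{\rm tar},\kappa\Delta_r/200\}-O(r\varrho)$. Apply this to the three halting registers in turn. Whenever $H^{(k)}\ge u^{(k)}/2$, both $H^{(k+1)}$ and its target are at least
\[
 \min\{9000H^{(k)},\ \kappa\Delta_{3k+3}/400\}\ \ge\ u^{(k+1)}/2 .
\]
Since $\Delta_{r+3}\le1000\Delta_r$, the second term attains the minimum for all large $k$. Lemma~\ref{lem:write}(i) then gives $H(s)\ge c's$ for all large $s$, with $c'>0$ independent of $N$.

Choose a rational $c''\in(0,c'/(2A))$ and define $x$ by
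\[
 \langle x,\theta\rangle=H-c''\theta_\lift .
\]
We have $\kappa s/2\le\vartheta_\lift\le As$ and $\|\vartheta\|_2\le A\sqrt d\,s$. Thus, for large $s$, the value $\langle x,\vartheta\rangle$ is at least $c's/2$ if $N\in E$, and at most $-c''\kappa s/4$ otherwise. The theorem follows from \eqref{eq:track}.
\end{proof}

\section{A Convergent Gaussian-Teacher Regime}\label{sec:gauss}

The averaged field also gives a positive result. For sign-symmetric features, it contracts differences of margins.

\begin{theorem}[Limit direction and Fisher-width law]\label{thm:gauss}
Let $B=1$ and fix $n\ge2$. Draw $x_i\sim N(0,I_d)$ independently, and let $y_i=\operatorname{sign}\langle u_\star,x_i\rangle$ for a unit vector $u_\star$. With probability tending to one as $d\to\infty$, the dataset has the following properties.

There is a unique probability vector $\pi^\star$ for which
\[
 \bar\theta=\bigl(\psi(\pi^\star\odot Z^j)\bigr)_{j\le d}
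\]
gives all examples the same margin, and this margin is positive. For every $\theta_0$ and every admissible schedule with $\eta_t\log t\to0$, almost surely
\[
 \frac{\theta_t}{\sum_{u<t}\eta_u}\longrightarrow\bar\theta,\qquad
 \frac{w_F(T;\theta_t)}{\sqrt{L(\theta_t)}}\longrightarrow
 w\Bigl(\bigl(\textstyle\sum_i\pi_i^\star z_iz_i^\top\bigr)^{1/2}T\Bigr)
\]
for every nonempty compact probe $T$.
\end{theorem}

\begin{proof}
For nonzero $w\ge0$, put $f(w)=d^{-1}\sum_jZ^j\psi(w\odot Z^j)$, so that $F(\mu)=d\,f(\sigma(-\mu))$. Since $B=1$,
\[
 \psi(w)=\E\frac{\sum_ia_iw_i}{\sqrt{\sum_ib_iw_i^2}},\qquad
 a_i=(1-\beta_1)\sum_l\beta_1^l\nu_{l,i},\quad
 b_i=(1-\beta_2)\sum_l\beta_2^l\nu_{l,i}.
\]
Here $a_i\ge0$ and $b_i>0$ almost surely. By \eqref{eq:phi}, the derivatives of the integrand with respect to $\log|w_k|$ are bounded by $2A$.

Each row has the law of $g+(|\langle u_\star,g\rangle|-\langle u_\star,g\rangle)u_\star$, with $g$ standard Gaussian. Thus $Z$ differs from a Gaussian matrix by a perturbation whose Frobenius norm is bounded in probability. The empirical law of its columns therefore converges to $N(0,I_n)$ in the $1$-Wasserstein distance, in probability.

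The map $(w,z)\mapsto z\,\psi(w\odot z)$ and its derivatives in $\log w$ are $O(\|z\|)$. They are jointly continuous where $z$ has no zero entry. Hence $f$ converges uniformly on the simplex, and its derivatives converge uniformly on compact subsets of the interior. By sign symmetry, the limit is
\[
 f_i^\infty(w)=\E\frac{a_iw_ig_i^2}{\sqrt{\sum_kb_kw_k^2g_k^2}},\qquad g\sim N(0,I_n).
\]
This function is nondecreasing in $w_i$. For $w_i>0$, it is positive and has a negative derivative in every other positive coordinate. Exchanging two coordinates shows that $f_i^\infty>f_k^\infty$ whenever $w_i>w_k$. By compactness, there is $c>0$ such that, with probability tending to one,
\begin{enumerate}[label=(\alph*),nosep]
\item $f_i\ge c$ when $w_i$ is maximal;
\item $f_i-f_k\ge c$ when $w_i$ is maximal and $w_k\le w_i/2$;
\item $\partial f_i/\partial\log w_k\le-c$ for $k\ne i$ when $\max w\le e\min w$.
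\end{enumerate}

Write $\osc\mu=\max\mu-\min\mu$ and consider the flow $\dot\mu=d\,f(e^{-\mu})$. By (b), the convex set $\{\osc\mu\le1\}$ is invariant and absorbing. On this set, the Jacobian has zero row sums and off-diagonal entries at least $cd$. The difference $D$ of two solutions there satisfies
\[
 \frac{\mathrm d}{\mathrm ds}\osc D\le-2cd\,\osc D .
\]
Modulo constant vectors, the flow is thus a strict contraction and has a unique stationary point $\mu^\star$. Take $\pi^\star\propto e^{-\mu^\star}$. Property (b) gives uniqueness in the whole simplex, and (a) gives positivity of the margin.

Now use the second part of Proposition~\ref{prop:avg} with a small $\varepsilon$. By (a), the smallest margin of the $\varepsilon$-solution tends to infinity. Its margins therefore eventually satisfy $\dot\mu=d\,f(e^{-\mu})+O(\varepsilon)$. Absorption and contraction give $\limsup\osc(\mu-\mu^\star)=O(\varepsilon)$. Letting $\varepsilon\to0$ along a sequence, we find that almost surely $L(\theta_t)\to0$, $\pi\to\pi^\star$ and $\theta_t/s_t\to\bar\theta$. The width limit follows from \eqref{eq:fisher} and the continuity of $G\mapsto w(G^{1/2}T)$.
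\end{proof}

\section{Discussion and Conclusion}

\paragraph{What is proved.}
Mini-batch Adam can minimize a separable logistic loss without selecting a classifier or a Fisher-width constant. This behaviour survives all small perturbations of the data. When its prediction at a test point does settle, the outcome can encode the halting problem. A theorem that computes the implicit bias of this algorithm must therefore restrict the data beyond separability, and Theorem~\ref{thm:gauss} gives one sufficient restriction.

\paragraph{What remains open.}
We have not treated constant step sizes or random reshuffling. With a positive stability constant, our mechanism can operate only while the gradients exceed that constant. The undecidable datasets use exact zeros and exact linear relations, and we do not claim that they are stable under perturbation. Finally, the positive result has $B=1$ and $d$ large relative to $n$. We do not know whether Adam converges in direction on Gaussian-teacher data with $n\gg d$.

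\appendix
\section{Technical Proofs}

\subsection{Proof of the Averaging Bound}\label{app:avg}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Since $\Phi$ is scale invariant, $\lambda\theta_t$ is the Adam sequence for $Z$ with steps $\lambda\eta_t$. Replacing $(Z,\lambda)$ by $(Z/M,\lambda M)$ reduces the claim to $M=1$. We may therefore drop $\lambda$ and assume that $\eta_t\le\bar\eta/\log(t+2)$, with $\bar\eta$ as small as we wish.

Each $\log q_i$ is $1$-Lipschitz in $\theta$ for the supremum norm. It thus changes by at most $2A\bar\eta$ per step. By Lemma~\ref{lem:psi}(i), the map $\theta\mapsto U(Z\theta)$ has a modulus of continuity independent of $Z$. Fix $\omega\le\varepsilon/(3A)$ so that this map varies by at most $\varepsilon/2$ over distance $3A\omega$.

\paragraph{Freezing the weights.}
Fix a nonzero column $j$ and a lag $\ell$. For $t\ge\ell$, let $w=q(\theta_{t-\ell})\odot Z^j$. Divide $w$ and the history $h$ at time $t$ by $\|w\|_\infty$. Define $h_l^\circ=\langle\nu_{t-l},w\rangle$ for $l\le\ell$, and $h_l^\circ=0$ otherwise. Then
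\[
 |h_l-h_l^\circ|\le B(e^{2A\bar\eta\ell}-1)\quad(l\le\ell),\qquad
 |h_l|\le Be^{2A\bar\eta l}\quad(l>\ell).
\]
Given $\rho>0$, we take $\ell$ large and then $\bar\eta$ small to obtain $\|h-h^\circ\|_\beta\le\rho$. The same bound holds with $h$ replaced by the extension of $h^\circ$ through independent batches.

Put $D_t=2A\min\{1,\rho/\|h^\circ\|_\beta\}$, and let $\E_t$ denote expectation given the batches before time $t-\ell$. By \eqref{eq:phi},
\[
 |\Phi(h)-\Phi(h^\circ)|\le D_t,\qquad |\E_t\Phi(h^\circ)-\psi(w)|\le\E_tD_t .
\]
Each batch consists entirely of a given example with $|w_i|=1$ with probability $n^{-B}$. For $k\le\ell$, we therefore have $\|h^\circ\|_\beta^2\ge(1-\beta_2)\beta_2^k$ with conditional probability at least $1-(1-n^{-B})^{k+1}$. Choosing $k$ large and then $\rho$ small gives $\E_tD_t\le\varepsilon/8$.

The variables $X_t^\pm=\pm(\Phi(h^\circ)-\psi(w))+D_t$ now satisfy
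\[
 \pm(\Phi(h)-\psi(w))\le X_t^\pm,\qquad |X_t^\pm|\le4A,\qquad \E_tX_t^\pm\le\varepsilon/4 .
\]

\paragraph{Summing over blocks.}
Partition time into consecutive blocks on which the step sizes sum to between $\omega$ and $2\omega$. The $r$th block starts no earlier than time $r-1$, so on it $\sum\eta_t^2\le2\omega\bar\eta/\log(r+1)$. Along each residue class modulo $\ell+1$, the variables $X_t^\pm-\E_tX_t^\pm$ are martingale differences. Azuma's inequality bounds the probability that their $\eta_t$-weighted sum over the block exceeds $\varepsilon\omega/8$ by
\[
 (\ell+1)(r+1)^{-c/\bar\eta},
\]
with $c>0$ independent of $\bar\eta$. For small $\bar\eta$, the sum of these bounds over blocks, columns and signs is at most $\delta$. The first $\ell$ steps contribute a further error of at most $4A\ell\bar\eta\le\varepsilon\omega/8$.

On the resulting event, the average velocity of the iterates over each block is within $\varepsilon/2$ of the weighted average of $U(Z\theta_{\max\{t-\ell,0\}})$. Let $\vartheta$ interpolate linearly between the block endpoints. Within a block, $\vartheta$ is at distance at most $3A\omega$ from all of these iterates and from the iterates of the block itself. Hence it is an $\varepsilon$-solution satisfying \eqref{eq:track}.

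If $\eta_t\log t\to0$, the required bound on the step sizes holds from some time on. The finitely many earlier gradients contribute $O(\beta_2^{t/2}e^{2A\bar\eta t})=o(1)$ to $\|h-h^\circ\|_\beta$. The failure probabilities of the late blocks are summable, and the Borel--Cantelli lemma gives the second assertion.
\end{proof}

\subsection{Proof of the Holding Bound}\label{app:hold}

\begin{proof}[Proof of Lemma~\ref{lem:hold}]
Take $\lambda_1$ so small that no weight changes by more than a factor $\beta_2^{-1/4}$ in one step. Suppose that $V$ is held at time $s_t$. Its writers and readers then lie at least $2\varrho\log(2+s_t)$ above its guard, whose margin is positive. By \eqref{eq:track}, for large $\Lambda_0$ their weights at the actual iterate are at most
\[
 \epsilon_t=(2+s_t)^{-\sqrt\Lambda}
\]
times the weight of the guard.

Divide the histories of the two columns of $V$ by $\Lambda$ times the current weight of the guard. The guard contributes the same sequence to both. The remaining contribution to each has norm $O(\epsilon_t)$. Let $k_t$ be the number of steps since the guard was last drawn, with $k_t=\infty$ if it has not been drawn. The guard's sequence has norm at least a constant times $\beta_2^{k_t}$. By \eqref{eq:phi}, step $t$ changes $V(\lambda\theta)$ by at most
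\[
 Y_t=C\lambda\eta_t\min\{1,\beta_2^{-k_t}\epsilon_t\}.
\]

The variables $Y_t$ are defined for every $t$ and depend only on the batches. Choose $\chi\in(0,1)$ with $\beta_2^{-\chi}(1-1/n)<1$. Using $\min\{1,a\}\le a^\chi$ and the geometric law of $k_t$, we obtain
\[
 \E\sum_tY_t\le C\sum_t\lambda\eta_t\bigl(\epsilon_t^\chi+(1-1/n)^{t+1}\bigr)
 \le C\int_0^\infty\bigl(\tfrac32+s\bigr)^{-\chi\sqrt\Lambda}\,\mathrm ds+O(\lambda)=O(1/\Lambda).
\]
By Markov's inequality, $\sum_tY_t\le\varrho$ for all registers simultaneously, with probability $1-O(\Lambda^{-1/2})\ge1-\delta/2$. Passing from the iterates to $\vartheta$ at the two endpoints of an interval adds only $O(1/\Lambda)$.
\end{proof}

\end{document}
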